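# Aggregated Targeted Generalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted feasible generalized least squares (Chaudhuri, 2026) estimates an average of heterogeneous treatment effects as precisely, to first order, as the best member of a possibly misspecified family of GLS estimators. That result assumes a fixed number of periods $T$, a fixed number of working parameters, bounded effects and a unique best member. We construct an exactly unbiased estimator that is asymptotically at least as precise and needs none of these assumptions. In regular designs with $I$ entities and $M$ candidates, its relative excess variance is of order $(1+r^2)\log M/I$, up to a higher-order remainder, for every $T$. Here $r^2$ is the ratio of effect heterogeneity to the oracle variance. A minimax lower bound shows that this order cannot be improved. In a two-cohort panel with bounded heterogeneity, the oracle of a linear working model with $d$ parameters is attainable if and only if $dT=o(I)$, and the best linear unbiased variance if and only if $T^2=o(I)$. If all entities share an error covariance, a variant removes the dependence on $r$ from both estimation and inference.

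## 1 Introduction

The imputation estimator of Borusyak, Jaravel and Spiess (2024), called OLS below, is unbiased for a weighted average of treatment effects however those effects vary. Under serial correlation it can be improved by GLS. The true covariance is unknown, so in practice one chooses among the GLS estimators generated by a working model.

Chaudhuri (2026) makes this choice by minimizing an estimate of the variance of the estimator of the target. His main result, Proposition 7, is that the resulting TFGLS estimator is asymptotically equivalent to the best member of the family, and that its Wald test is conservative. The result holds $T$ and the working model's dimension fixed, bounds the effects, and requires a well-separated optimum. His simulations show that strong heterogeneity can erase the gains, and he leaves open the case $T\to\infty$ with unrestricted effects.

We propose aggregated targeted GLS (ATGLS). It mixes the members of the family, learns the mixture from medians of subsample statistics, and applies it only to entities that were not used to learn it.

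There are four results. First, ATGLS is asymptotically at least as precise as the TFGLS oracle, with valid inference, under weaker conditions: $T$ is arbitrary, the working model and the heterogeneity may grow, and the optimum need not be unique. Second, ATGLS is unbiased in every sample and satisfies a finite-sample variance bound with leading constant one. Third, a lower bound over all estimators shows that this bound has the right order and gives exact thresholds for attaining the oracle. For a two-parameter AR(1) working model used by Chaudhuri, the threshold under bounded heterogeneity is $T=o(I)$. Fourth, under a common error covariance, a variant gives oracle precision and confidence intervals of at most oracle length for any $T$ and any effects.

The contribution is theoretical. ATGLS is randomized, its constants are not optimized, and its grid grows exponentially with the working model's dimension. We report no simulations and make no claim about samples as small as $I=50$.

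Related literature: Variance targeting goes back at least to Cragg (1992). Young and Shah (2024) allow growing groups, with a homogeneous coefficient and estimated weights assumed to converge to a deterministic limit. Zhou and Zhang (2026) obtain oracle power from a consistent cross-fitted covariance learner with fixed group size. Chen, Sant'Anna and Xie (2025) give efficient difference-in-differences estimators of population effects for fixed $T$. Lavancier and Rochet (2016) combine a fixed number of estimators.

Several of our tools are borrowed. The variance-penalized mixture is $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Lecué and Rigollet, 2014), and the rate $\log M/I$ is familiar from prediction (Tsybakov, 2003). Medians of pairwise comparisons come from Mendelson (2017) and Lugosi and Mendelson (2020). Sample splitting yields unbiasedness in Aronow and Middleton (2013), and Newey and Robins (2018) use separate folds for separate nuisances. Learning the error distribution from controls follows Conley and Taber (2011). We add a variance bound relative to *full-sample* GLS for non-identically distributed entities linked by common parameters, and the sharp price of heterogeneity.

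Outline: Section 2 sets up the problem. Section 3 defines ATGLS and states the results. Section 4 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Motivation using a two-cohort example

Take a balanced panel with entity and time effects, $I=2n$ entities and $T=T_0+T_1$ periods. Half of the entities are never treated. The others are treated in the last $T_1$ periods, and the target is the mean of their $nT_1$ effects.

Let $D\in\mathbb R^T$ be the treated cohort's mean outcome minus the never-treated mean. Call $v\in\mathbb R^T$ *admissible* if it sums to zero and its last $T_1$ entries equal $1/T_1$. Every GLS estimator whose working covariance is common within cohorts equals $v'D$ for an admissible $v$.

With $T_0=T_1$ and uncorrelated errors of unit variance, OLS has variance $8/(nT)$. Time-invariant effects with cross-sectional variance $s^2$ add $s^2/n$ to the cluster-robust variance criterion. The ratio of the second quantity to the first is $r^2=s^2T/8$, which diverges with $T$ even for bounded effects. Chaudhuri (2026, Section 4.6) observes that the TFGLS criterion then contains noise of relative order $r/\sqrt I$. Section 3.4 shows that no estimator escapes this difficulty.

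### 2.2 Framework and preliminaries

**Model:** Stack the observed periods of entity $i$, with untreated periods first:
$$y_i=a_i\lambda_i+x_i\beta+(0',\tau_i')'+u_i,\qquad E[u_i]=0,\quad \operatorname{Var}(u_i)=\Sigma_i. \tag{1}$$
The regressors, treatment dates and effect vectors $\tau_i$ are nonrandom. The panel may be unbalanced. The target is $\tau_w=\sum_i w_i'\tau_i$ for known weights $w_i$.

**Candidates:** An *array* is a collection $h=(h_i)_{i\le I}$ with $a_i'h_i=0$ for all $i$. Put $\langle h,g\rangle=\sum_i h_i'\Sigma_i g_i$ and $\|h\|^2=\langle h,h\rangle$. The Euclidean norm is $\|\cdot\|_2$.

A *candidate* is an array $\kappa$ such that $\sum_i x_i'\kappa_i=0$ and the treated part of $\kappa_i$ is $w_i$. Its estimator
$$\hat\tau(\kappa)=\sum_i\kappa_i'y_i=\tau_w+\sum_i\kappa_i'u_i$$
has variance $\|\kappa\|^2$.

A working model specifies covariance blocks $\bar\Sigma_{[00],i}(\rho)$ and $\bar\Sigma_{[10],i}(\rho)$ for $\rho\in\mathcal P$, where 0 denotes untreated and 1 treated periods. Its GLS estimator fits $(\lambda,\beta)$ on the untreated cells with weights $\bar\Sigma_{[00],i}^{-1}$, forms $\hat u_i=y_i-a_i\hat\lambda_i-x_i\hat\beta$, and returns
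$$\sum_i w_i'\big(\hat u_{[1],i}-\bar\Sigma_{[10],i}\bar\Sigma_{[00],i}^{-1}\hat u_{[0],i}\big).$$
This equals $\hat\tau(\kappa(\rho))$ for a candidate $\kappa(\rho)$. The TFGLS oracle variance is $\sigma_{\mathcal P}^2=\inf_\rho\|\kappa(\rho)\|^2$.

**Dictionary:** Fix candidates $\kappa^1,\dots,\kappa^M$, for example those on a grid in $\mathcal P$. Their smallest and largest variances are $\sigma_*^2>0$ and $\bar\sigma^2$. For a probability vector $\theta\in\mathbb R^M$ and a constant $\nu\in(0,1/2]$, define
$$\kappa^\theta=\sum_j\theta_j\kappa^j,\quad m(\theta)=\sum_j\theta_j\|\kappa^j\|^2,\quad V(\theta)=m(\theta)-\|\kappa^\theta\|^2,\quad Q(\theta)=\|\kappa^\theta\|^2+\nu V(\theta).$$
Let $\theta^\circ$ be any minimizer of $Q$. Write $Q^\circ=Q(\theta^\circ)$, $\kappa^\circ=\kappa^{\theta^\circ}$ and $\sigma_\circ=\|\kappa^\circ\|$. Since $V\ge0$, $Q\ge\nu m$, and $V$ vanishes at the vertices,
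$$\max\{\sigma_\circ^2,\ \nu\sigma_*^2\}\le Q^\circ\le\sigma_*^2. \tag{2}$$

**Heterogeneity:** Let $Z$ be a known $I\times q$ matrix, by default the single column $(w_i'1)_{i\le I}$. Let $\delta$ be the residual from projecting $(w_i'\tau_i)_{i\le I}$ on $Z$. Set $\sigma_\tau=\|\delta\|_2$ and $r=\sigma_\tau/\sigma_*$. With the default $Z$, $\sigma_\tau^2$ is at most Chaudhuri's heterogeneity term $\sum_i\{w_i'(\tau_i-\tau_w1)\}^2$.

### 2.3 Background results and assumptions

The assumptions involve a constant $K\ge1$, an effective sample size $n\ge1$ and positive semidefinite matrices $\Gamma_i$. None of them needs to be known. Write
$$\|v\|_i^2=v'\Gamma_i v,\qquad \|h\|_+^2=\max\Big\{\sum_i\|h_i\|_i^2,\ n\max_i\|h_i\|_i^2\Big\}.$$
Let $L\ge\max\{17,\log M\}$ be an odd integer and $p=1/(4L)$.

**Assumptions:**

- **(B1)** The $u_i$ are independent, and $E(v'u_i)^4\le\|v\|_i^4$ whenever $a_i'v=0$.
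- **(B2)** $\|\kappa^j\|_+\le K\|\kappa^j\|$ for all $j$.
- **(B3)** There is a known collection of *usable* sets $B$ of entities, each with a linear unbiased estimator $\hat\beta_B$ computed from its untreated outcomes. For some matrix $\Psi$, every usable set satisfies $\operatorname{Var}(\hat\beta_B)\preceq\Psi/p$, and $v'x_i\Psi x_i'v\le K\|v\|_i^2/n$ whenever $a_i'v=0$. A set that includes each entity independently with probability $p$ is unusable with probability at most $K/(pn)$.

The sharp finite-sample rate also uses:

- **(B2′)** $\|\kappa^j-\kappa^k\|_+\le K\|\kappa^j-\kappa^k\|$ for all $j,k$.

For comparison, Chaudhuri fixes $T$, the dimension of $\beta$ and a compact $\mathcal P$, and assumes:

- (A1), (A5): independent mean-zero errors with uniformly bounded fourth moments.
- (A2): $K_I:=\sup_\rho\sum_i\|\kappa_i(\rho)\|_2^2=O(1/I)$ and $k_I:=\sup_\rho\max_i\|\kappa_i(\rho)\|_2^2=o(K_I)$.
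- (A3): $\liminf I\sigma_{\mathcal P}^2>0$.
- (A4): each $\kappa_i(\cdot)$ is $c_i$-Lipschitz, with $\sum_i c_i^2=O(1/I)$.
- (A6): the $x_i$ are bounded and $I^{-1}\sum_i\tilde x_i'\tilde x_i$ is uniformly positive definite, where $\tilde x_i$ is the residual of $x_i$ on $a_i$ over untreated periods.
- (A7), (A8): bounded effects, and $\sum_i\|w_i\|_2^2=O(1/I)$ with no dominant entity.
- (A9): the variance has a unique, well-separated minimizer.

**Lemma 1.**

*(i) Under (A1)–(A3), (A5) and (A6), assumptions (B1)–(B3) hold for all large $I$, every dictionary from the working model and every $L$, with a fixed $K$ and $n=\min\{I,K_I/k_I\}\to\infty$.*

*(ii) Let the regressors be entity and time effects, with any $T$. Suppose at least $n$ never-treated entities are observed in all periods. Suppose there are a positive definite $\Omega$ and a constant $K_0$ such that*
$$E(v'u_i)^2\ge v'\Omega v/K_0,\qquad E(v'u_i)^4\le(K_0v'\Omega v)^2$$
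*for every $i$ and every zero-sum $v\in\mathbb R^T$ supported on the periods observed for $i$. Then (B1) and (B3) hold for every $L$ with $K=\max\{K_0,4\}$. If the entities form groups of size at least $n$ within which each $\kappa_i^j$ is constant, then (B2) and (B2′) hold as well.*

**Remark:** Part (ii) places no restriction on the eigenvalues of $\Omega$, so it allows unit roots and $T\gg I$. GLS weights are constant within any group that shares its observed periods, treatment date, target weights and working covariance.

## 3 ATGLS: Theory

### 3.1 Definition

Up to an additive constant, $Q$ is determined by the covariances $H_{jk}=\langle\kappa^j,\kappa^j-\kappa^k\rangle$. ATGLS estimates them and proceeds in four steps.

**Step 1 (split).** Assign each entity to one of $4L$ blocks, uniformly and independently of everything else. Group the blocks into folds $F_0,\dots,F_3$ of $L$ blocks each.

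**Step 2 (compare).** For a usable block $B$, let $e_B^j$ be the residual from projecting $(\kappa_i^{j\prime}(y_i-x_i\hat\beta_B))_{i\in B}$ on the rows of $Z$ in $B$. Set
$$\hat H^B_{jk}=p^{-1}e_B^{j\prime}(e_B^j-e_B^k).$$
For an unusable block set $\hat H^B=0$. For $f=1,2,3$, let $\hat H^f$ be the entrywise median over the blocks of $F_f$.

**Step 3 (mix).** For $f=1,2,3$, find a symmetric positive semidefinite $M\times M$ matrix $\mu$, with nonnegative entries summing to one, such that $\theta=\mu1$ satisfies
$$\sum_j\theta_j\big\{(2-\nu)\hat H^f_{jk}-\nu\hat H^f_{kj}\big\}-2(1-\nu)\sum_{j,l}\mu_{jl}\hat H^f_{jl}\le0\quad\text{for all }k. \tag{3}$$
Take the solution of smallest Frobenius norm and put $\hat\theta^f=\mu1$.

**Step 4 (estimate).** Let $\theta(0)=\theta(2)=\hat\theta^1$, $\theta(3)=\hat\theta^2$ and $\theta(1)=\hat\theta^3$. For $i\in F_f$ put $\hat\kappa_i=\kappa_i^{\theta(f)}$. Let $\tilde\beta$ be the average of $\hat\beta_B$ over the usable blocks of $F_0$, and let $\hat e_i=\hat\kappa_i'(y_i-x_i\tilde\beta)$. Define
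$$\hat\tau_A=\sum_i\hat e_i,\qquad \hat\sigma^2=\|\hat e-\Pi_Z\hat e\|_2^2+\nu\max\{0,\hat\theta^{1\prime}\hat H^1\hat\theta^1\}, \tag{4}$$
where $\Pi_Z$ projects on $Z$. If fewer than $L/2$ blocks of $F_0$ are usable, use the *default* $\hat\tau_A=\hat\tau(\kappa^1)$, with any positive $\hat\sigma$.

**Remark:** With $\mu=\theta\theta'$ and the true $H$, (3) is the first-order condition for minimizing $Q$. Allowing a general $\mu$ makes it a semidefinite program. The program is always feasible. Indeed, for any probability vector $\pi$, the $\pi$-average over $k$ of the left side of (3) is zero at $\mu=\pi\pi'$, and the minimax theorem then gives one $\mu$ that works for all $k$. Hart and Schmeidler (1989) use the same device for correlated equilibria.

### 3.2 First-order asymptotic properties

Limits are along sequences in which $K$, $q$ and $\nu$ are fixed. Everything else may vary. Following Chaudhuri, $X_I\preceq_d X$ means $\limsup P(|X_I|>c)\le P(|X|>c)$ for all $c\ge0$.

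**Proposition 2.** *Let (B1)–(B3) hold and $(1+r^2)L/n\to0$. Then*
$$\hat\tau_A=\hat\tau(\kappa^\circ)+o_P(\sigma_*),\qquad \frac{\hat\sigma^2}{Q^\circ+\sigma_\tau^2}\xrightarrow{p}1,$$
*and*
$$\frac{\hat\tau_A-\tau_w}{\hat\sigma}=\frac{\hat\tau(\kappa^\circ)-\tau_w}{(Q^\circ+\sigma_\tau^2)^{1/2}}+o_P(1)\ \preceq_d\ \mathrm{Normal}(0,1).$$

A grid transfers this result to a continuous working model.

**Proposition 3.** *Let $\mathcal P$ lie in the unit ball of $\mathbb R^d$, and let (B1)–(B3) hold for every dictionary from the working model. Suppose that $\sigma_\tau\le\bar r\sigma_{\mathcal P}$, that $\|\kappa(\rho)-\kappa(\rho')\|\le\Lambda\sigma_{\mathcal P}\|\rho-\rho'\|_2$ for some $\Lambda\ge1$, and that*
$$\gamma:=(1+\bar r^2)\,d\log(2+\Lambda)/n\to0.$$
*Take a maximal $(\gamma/\Lambda)$-separated grid and the smallest permitted $L$. Then Proposition 2 applies and $\sigma_\circ^2\le Q^\circ\le(1+o(1))\sigma_{\mathcal P}^2$.*

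*Under (A1)–(A8), the same conclusions hold for a maximal $(1/n)$-separated grid, with $n$ from Lemma 1(i).*

**Remark:** Thus, under Chaudhuri's assumptions without (A9), the asymptotic variance and interval length of ATGLS are at most those of the TFGLS oracle. The improvement can be strict. If two candidates at distance $\Delta$ tie for the minimum, their midpoint gives $Q^\circ\le\sigma_*^2-(1-\nu)\Delta^2/4$. The randomized TFGLS that Chaudhuri's Proposition 15 offers for ties attains only $\sigma_*^2$.

If $\sigma_\circ/\sigma_*$ is bounded away from zero, the second term of $\hat\sigma^2$ can be dropped, and $\sigma_\circ^2$ then replaces $Q^\circ$ in Proposition 2.

### 3.3 Finite-sample bias and variance

TFGLS has a higher-order bias caused by skewness and heterogeneity (Chaudhuri, 2026, Proposition 9). ATGLS has no bias. Moments below include the randomness of the split.

**Proposition 4.** *Under (B1) and (B3), $E[\hat\tau_A]=\tau_w$. If (B2) and (B2′) also hold, then for every probability vector $\pi$,*
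$$\operatorname{Var}(\hat\tau_A)\le\|\kappa^\pi\|^2+2\nu V(\pi)+\frac{CL}{\nu n}\{m(\pi)+\sigma_\tau^2\}+\Big(\frac{CL}{\nu^2n}\Big)^{L/8}\bar\sigma^2,$$
*where $C$ depends only on $K$ and $q$. Without (B2′), the bound holds with its third term replaced by $C(L/n)^{1/2}\bar\sigma(\bar\sigma+\sigma_\tau)$.*

**Remark:** Take $\nu=1/2$ and let $\pi$ select the best candidate. If $\log(\bar\sigma^2/\sigma_*^2)\le L\le cn$ for a small constant $c$, the last term is $O((L/n)^2\sigma_*^2)$, and
$$\operatorname{Var}(\hat\tau_A)\le\sigma_*^2\Big\{1+C\,\frac{(1+r^2)L}{n}\Big\}.$$
The number of periods does not appear. The dictionary enters only logarithmically, although the errors may have just four moments.

### 3.4 Lower bound and sharp thresholds

Return to Section 2.1, with the default $Z$. For a positive definite $\Omega$, write $\|v\|_\Omega^2=v'\Omega v$, and let $v_0$ minimize $\|v\|_\Omega$ over admissible $v$.

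Let $\mathcal M(\Omega,\bar r)$ consist of the following distributions.

- The errors are independent across entities and Gaussian.
- Never-treated entities have covariance $\Omega$. Treated entities share a covariance between $\Omega/2$ and $3\Omega/2$.
- The effects satisfy $|\tau_{i,t}-\tau_w|\le\bar r\|v_0\|_\Omega$, while $\lambda$, $\beta$ and $\tau_w$ are free.

On this class, every admissible $v$ satisfies
$$\tfrac32\|v\|_\Omega^2\le n\operatorname{Var}(v'D)\le\tfrac52\|v\|_\Omega^2. \tag{5}$$
Also $\sigma_\tau^2\le\bar r^2\|v_0\|_\Omega^2/n$, so $r\le\bar r$. Lemma 1(ii) applies with $K_0=3$.

Let $\mathcal C_0$ and $\mathcal C_1$ be the spaces of zero-sum vectors supported on the first $T_0$ and the last $T_1$ periods, respectively.

**Proposition 5.** *Let $M\ge2$ and*
$$\alpha^2=\min\Big\{\frac1{16},\ \frac{(1+\bar r^2)\log M}{328\,n}\Big\}.$$
*Suppose $v_0$, $\mathcal C_0$ and $\mathcal C_1$ are mutually $\Omega$-orthogonal. Let $v_1,\dots,v_M$ be admissible, with $\|v_j-v_0\|_\Omega=\alpha\|v_0\|_\Omega\le\|v_j-v_k\|_\Omega$ for $j\ne k$. Then every estimator $\hat\tau$, even if biased or randomized, satisfies*
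$$\sup_{\mathcal M(\Omega,\bar r)}\frac{E(\hat\tau-\tau_w)^2}{\min_{1\le j\le M}\operatorname{Var}(v_j'D)}\ge1+\frac{\alpha^2}{32}.$$

We apply this to two working models, with $\Omega=\mathrm{Id}$.

- The *linear model* has $\bar\Sigma_{[00],i}=\mathrm{Id}$ and $\bar\Sigma_{[10],i}=2\|v_0\|_2\,1_{T_1}(A\rho)'$, with $\|\rho\|_2\le1$. Here $A$ is a $T_0\times d$ matrix with orthonormal zero-sum columns.
- The *AR(1) model* of Chaudhuri (2026, Section 5.2) has entries $\rho_0^{|s-s'|}$ in $\bar\Sigma_{[00],i}$ and $\rho_1^{t-T_0}\rho_0^{T_0-s}$ in $\bar\Sigma_{[10],i}$, with $(\rho_0,\rho_1)\in[-.99,.99]\times[-2,2]$.

Call a benchmark variance *attainable* if some sequence of estimators satisfies $\limsup\sup_{\mathcal M}(\text{mean squared error}/\text{benchmark})\le1$.

**Proposition 6.**

*(i) For any $n$, any $\bar r$ and any $M\ge2$ affinely independent admissible vectors, there is an $\Omega$ such that, up to universal constants,*
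$$\inf_{\hat\tau}\sup_{\mathcal M(\Omega,\bar r)}\frac{E(\hat\tau-\tau_w)^2}{\sigma_*^2}-1\ \asymp\ \min\Big\{1,\frac{(1+\bar r^2)\log M}{I}\Big\}.$$

*(ii) On $\mathcal M(\mathrm{Id},\bar r)$, the oracle variance of the linear model is attainable if and only if $(1+\bar r^2)d=o(I)$. The best linear unbiased variance corresponds to $d=T_0-1$.*

*(iii) Let $\Omega=\mathrm{Id}$, $T_0=T_1\ge3$ and $|\tau_{i,t}-\tau_w|\le1$. Then the thresholds in (ii) are $dT=o(I)$ and $T^2=o(I)$. For odd $T_1$, the AR(1) oracle variance is attainable if and only if $T=o(I)$.*

*In (ii) and (iii), ATGLS attains the benchmark whenever it is attainable.*

**Remark:** With homogeneous effects, part (ii) gives the threshold $T=o(I)$ for the best linear unbiased variance. Bounded heterogeneity therefore reduces the permissible panel length from $o(I)$ to $o(\sqrt I)$. This concerns the in-sample target $\tau_w$. For a population effect, heterogeneity also enters the benchmark variance.

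### 3.5 Long panels with a common covariance

The lower bound arises because the covariance of treated entities must be learned from outcomes that contain the effects. That obstacle disappears if never-treated entities have the same covariance.

Let $\hat\Sigma_B$ be the sample covariance of the fully observed never-treated outcome vectors in $B$, with their number as divisor. Pad all weights with zeros to length $T$. The *placebo version* of ATGLS uses
$$\hat H^B_{jk}=\sum_{i=1}^I\kappa_i^{j\prime}\hat\Sigma_B(\kappa_i^j-\kappa_i^k)$$
for usable blocks. It replaces the first term of $\hat\sigma^2$ by $\tilde\sigma^2=\sum_i\hat\kappa_i'\hat\Sigma_{F_0}\hat\kappa_i$.

**Proposition 7.** *In the setting of Lemma 1(ii), suppose each $\Sigma_i$ is the relevant submatrix of one matrix $\Sigma$. Then, whatever the treatment effects, Propositions 2–4 hold for the placebo version with $\sigma_\tau$, $r$ and $\bar r$ replaced by zero. If (B2) holds, $L/n\to0$ and $\liminf\sigma_\circ/\sigma_*>0$, then*
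$$\tilde\sigma/\sigma_\circ\xrightarrow{p}1,\qquad(\hat\tau_A-\tau_w)/\tilde\sigma\xrightarrow{d}\mathrm{Normal}(0,1).$$

## 4 Conclusion

The oracle guarantee of variance targeting does not require a short panel or a unique optimum, and it is compatible with exact unbiasedness. What limits it is the product of the complexity of the working model and $1+r^2$. When error covariances may differ across entities, that product must be small relative to $I$ for any estimator to attain the oracle uniformly. When they are common, neither $T$ nor the heterogeneity restricts precision or power. A version with constants suited to small samples remains to be developed.

## Appendix A: Proofs

Put $\varepsilon=(L/n)^{1/2}$, so that $1/n=4p\varepsilon^2$. After the proof of Lemma 1, $C$ denotes a constant that depends only on $K$ and $q$ and may change from line to line.

**Proof of Lemma 1:** (i) Take $\Gamma_i=c\,\mathrm{Id}$ with $c^2=\sup_iE\|u_i\|_2^4$. This gives (B1). By (A2) and (A3), $\|\kappa(\rho)\|_+^2\le cK_I\le C\|\kappa(\rho)\|^2$, which is (B2).

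Let $G_B=\sum_{i\in B}\tilde x_i'\tilde x_i$ and let $G$ be the full sum. Call $B$ usable if $G_B\succeq pG/2$, and let $\hat\beta_B$ be OLS on its untreated cells. Then $\operatorname{Var}(\hat\beta_B)\preceq cG_B^{-1}\preceq C\,\mathrm{Id}/(pI)$, so we may take $\Psi=C\,\mathrm{Id}/I$. For a random set, $E\|G_B-pG\|_F^2\le CpI$. By Markov's inequality and (A6), it is unusable with probability at most $C/(pI)$.

(ii) Take $\|v\|_i^2=K_0v'\Omega v$, which gives (B1). Let there be $n_\infty\ge n$ fully observed never-treated entities, of which $n_B$ lie in $B$. Call $B$ usable if $n_B\ge pn_\infty/2$. By Chebyshev's inequality, this fails with probability at most $4/(pn_\infty)$.

Normalize the first time effect to zero, and let $\nabla y=(y_t-y_1)_{t\ge2}$. Let $\hat\beta_B$ be the mean of $\nabla y_i$ over the $n_B$ entities. We may take $\Psi=2K_0\nabla\Omega\nabla'/n_\infty$. For zero-sum $v$ we have $\nabla'x_i'v=v$, so $v'x_i\Psi x_i'v=2\|v\|_i^2/n_\infty$. This gives (B3).

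Finally, if $h$ is constant within groups of size at least $n$, then $\|h\|_+^2=\sum_i\|h_i\|_i^2\le K_0^2\|h\|^2$. ∎

We next measure the accuracy of Steps 1 and 2. Write $\Delta=\kappa^j-\kappa^k$ and $s_j=\|\kappa^j\|_++\sigma_\tau$. Let $\mathcal E_1$ be the smallest number such that, for $f=1,2,3$ and all $j,k$,
$$|\hat H^f_{jk}-H_{jk}|\le\mathcal E_1s_j\|\Delta\|_+. \tag{6}$$
Let $\mathcal E_2$ be the smallest number such that, for $f=0,\dots,3$ and all $j,k,l$,
$$\Big|\sum_{i\in F_f}\kappa_i^{l\prime}\Sigma_i\Delta_i-\tfrac14\langle\kappa^l,\Delta\rangle\Big|\le\mathcal E_2\|\kappa^l\|_+\|\Delta\|_+,\qquad\Big\|\Psi^{1/2}\sum_{i\in F_f}x_i'\Delta_i\Big\|_2\le\mathcal E_2\|\Delta\|_+. \tag{7}$$
If $\|\Delta\|_+=0$, all the left sides vanish almost surely. Put $\mathcal E=\max\{\mathcal E_1,\mathcal E_2\}$.

**Lemma 8.** *Under (B1) and (B3), $P(\mathcal E_1>\eta)\le(C\varepsilon/\eta)^{L/4}$ for $0<\eta\le1$. The same bound holds for $\mathcal E_2$ for all $\eta>0$. The default is used with probability at most $(C\varepsilon)^{L/4}$.*

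**Proof:** For the first and last claims we may assume $\varepsilon\le1/2$.

*Step 1: one block.* For a block $B$, define vectors indexed by $i\in B$:
$$\xi_i=\kappa_i^{j\prime}u_i+\delta_i,\quad\chi_i=\Delta_i'u_i,\quad\phi_i=\kappa_i^{j\prime}x_i(\hat\beta_B-\beta),\quad\psi_i=\Delta_i'x_i(\hat\beta_B-\beta).$$
Set $\phi=\psi=0$ if $B$ is unusable. Let $\Pi$ project on the rows of $Z$ in $B$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. On a usable block,
$$p\hat H^B_{jk}=(\xi-\phi)'\Pi^\perp(\chi-\psi)=\xi'\chi-\xi'\Pi\chi-\xi'\Pi^\perp\psi-\phi'\Pi^\perp(\chi-\psi).$$
The term $\xi'\chi=\sum_i1\{i\in B\}\xi_i\chi_i$ is a sum of independent variables with total mean $pH_{jk}$. By (B1), its variance is at most
$$p\sum_i(\|\kappa_i^j\|_i+|\delta_i|)^2\|\Delta_i\|_i^2\le ps_j^2\|\Delta\|_+^2/n.$$
For the other terms, $E\|\xi\|_2^2\le ps_j^2$ and $E\|\chi\|_2^2\le p\|\Delta\|_+^2$. Since $\operatorname{tr}\Pi\le q$, we have $E\|\Pi\chi\|_2^2\le q\|\Delta\|_+^2/n$. Conditioning on $B$ and using (B3) gives $E\|\phi\|_2^2\le Ks_j^2/n$ and $E\|\psi\|_2^2\le K\|\Delta\|_+^2/n$. By Cauchy–Schwarz and $1/n=4p\varepsilon^2$,
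$$E\big[|\hat H^B_{jk}-H_{jk}|\,1\{B\text{ usable}\}\big]\le C\varepsilon s_j\|\Delta\|_+. \tag{8}$$
Call $B$ *bad* if it is unusable or its error exceeds $\eta s_j\|\Delta\|_+$. By (8) and (B3), this has probability $p_0\le C\varepsilon/\eta$.

*Step 2: the median.* The blocks are dependent because they are disjoint. Carlen, Lieb and Loss (2006, Theorem 1.1 and (1.4)) prove that, for a uniform random permutation $\varpi$ of $\{1,\dots,N\}$ and nonnegative functions $g_1,\dots,g_N$,
$$E\prod_\ell g_\ell(\varpi(\ell))\le\prod_\ell\{Eg_\ell(\varpi(\ell))^2\}^{1/2}.$$
Take $N=4L$. The indicators of one entity's membership in the blocks have the same joint law as $(1\{\varpi(\ell)=1\})_\ell$. Apply the inequality to the label of entity $I$, holding the other labels fixed. The resulting bound is again a product with one factor per block. Repeating for entities $I-1,\dots,1$ gives
$$E\prod_\ell g_\ell(B_\ell)\le\prod_\ell\{Eg_\ell(B_\ell)^2\}^{1/2}$$
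for all nonnegative functions of the blocks $B_\ell$.

Given the split, the blocks are bad independently. For $b$ specified blocks, let $g_\ell$ be the conditional probability of being bad, and let $g_\ell=1$ for the others. The $b$ blocks are then all bad with probability at most $p_0^{b/2}$. Hence at least half the blocks of a fold are bad with probability at most $2^Lp_0^{L/4}$.

A union bound over $3M^2\le3e^{2L}$ choices of $(f,j,k)$ proves the claim for $\mathcal E_1$. The same argument with $\eta=1$, applied to $F_0$, bounds the default probability.

*Step 3: the folds.* Let $X_i$ be independent mean-zero Euclidean vectors with $\|X_i\|_2\le b_i$. Pinelis (1994, Theorem 3.5) gives
$$P\Big(\Big\|\sum_i X_i\Big\|_2>z\Big)\le2\exp\Big(-\frac{z^2}{2\sum_i b_i^2}\Big).$$
Because $\sum_ix_i'\Delta_i=0$, both expressions in (7) are sums with coefficients $1\{i\in F_f\}-1/4$. For the first, $\sum b_i^2\le\|\kappa^l\|_+^2\|\Delta\|_+^2/n$. For the second, (B3) gives $\sum b_i^2\le K\|\Delta\|_+^2/n$. Therefore
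$$P(\mathcal E_2>\eta)\le16e^{3L}\exp\{-L\eta^2/(2K\varepsilon^2)\}\le(C\varepsilon/\eta)^{L/4},$$
using $e^{-z^2/(2K)}\le Cz^{-1/4}$ for $z>0$. ∎

For probability vectors $\theta$ and $\pi$, define
$$S^2=m(\theta)+m(\pi)+\sigma_\tau^2,\qquad U^2=\sum_{j,k}\theta_j\pi_k\|\kappa^j-\kappa^k\|_+^2.$$
By (B2), $U^2\le2K^2\{m(\theta)+m(\pi)\}$.

**Lemma 9.** *Under (B2), each $\theta=\hat\theta^f$ and every $\pi$ satisfy*
$$Q(\theta)+(1-\nu)\|\kappa^\theta-\kappa^\pi\|^2\le Q(\pi)+C\mathcal E_1SU.$$
*Also, $|\theta'\hat H^f\theta-V(\theta)|\le C\mathcal E_1SU$.*

**Proof:** Average (3) over $k$ with weights $\pi_k$, and replace $\hat H^f$ by $H$. By (6), (B2) and Cauchy–Schwarz, the first sum changes by at most $C\mathcal E_1SU$.

The same bound holds for the second sum. Both marginals of $\mu$ equal $\theta$, so the triangle inequality through $\kappa^k$, averaged over $\pi$, gives $\sum_{j,l}\mu_{jl}\|\kappa^j-\kappa^l\|_+^2\le4U^2$. Using $\theta\theta'$ in place of $\mu$ proves the last claim, since $\theta'H\theta=V(\theta)$.

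For any vector $z$, Cauchy–Schwarz gives $(z'\mu1)^2\le z'\mu z$. Thus $\mu\succeq\theta\theta'$, and
$$\sum_{j,l}\mu_{jl}H_{jl}\le m(\theta)-\|\kappa^\theta\|^2.$$
Moreover,
$$\sum_{j,k}\theta_j\pi_kH_{jk}=m(\theta)-\langle\kappa^\theta,\kappa^\pi\rangle,\qquad\sum_{j,k}\theta_j\pi_kH_{kj}=m(\pi)-\langle\kappa^\theta,\kappa^\pi\rangle.$$
The averaged left side of (3), evaluated at $H$, is therefore at least
$$\nu\{m(\theta)-m(\pi)\}+2(1-\nu)\langle\kappa^\theta,\kappa^\theta-\kappa^\pi\rangle=Q(\theta)-Q(\pi)+(1-\nu)\|\kappa^\theta-\kappa^\pi\|^2.\qquad∎$$

Outside the default event, (1) gives
$$\hat\tau_A-\tau_w=\sum_i\hat\kappa_i'u_i-\hat s'(\tilde\beta-\beta),\qquad\hat s=\sum_ix_i'\hat\kappa_i. \tag{9}$$
Given the split, $\hat\kappa_i$ is independent of the errors in its own fold. Also, $\tilde\beta-\beta$ is independent of $\hat\kappa$, has mean zero, and has variance at most $2\Psi/(pL)=8\Psi$. Put $R^2=8\hat s'\Psi\hat s$.

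From now on, $S$ and $U$ denote their maxima over $\theta=\theta(0),\dots,\theta(3)$. Since $\sum_ix_i'\kappa_i^\pi=0$, (7) gives
$$R\le C\mathcal E_2U. \tag{10}$$

**Proof of Proposition 2:** By Lemma 8, the default probability vanishes and $\mathcal E=O_P(\varepsilon)$. Hence $\mathcal E(1+r)=o_P(1)$.

Take $\pi=\theta^\circ$ and put $X^2=m(\hat\theta^f)+m(\theta^\circ)$. Lemma 9, (2) and $Q\ge\nu m$ give
$$\nu X^2\le2\sigma_*^2+C\mathcal E(X+\sigma_\tau)X.$$
Thus $X=O_P(\sigma_*)$ and $\mathcal ESU=o_P(\sigma_*^2)$. Because $Q(\hat\theta^f)\ge Q^\circ$, Lemma 9 now yields
$$\|\kappa^{\hat\theta^f}-\kappa^\circ\|=o_P(\sigma_*),\qquad Q(\hat\theta^f)=Q^\circ+o_P(\sigma_*^2). \tag{11}$$

Given the split and the fold that produced $\theta(f)$, the sum $\sum_{i\in F_f}(\hat\kappa_i-\kappa_i^\circ)'u_i$ has mean zero and variance $o_P(\sigma_*^2)$. By (10), the last term of (9) also has conditional second moment $o_P(\sigma_*^2)$. The conditional Markov inequality proves the first claim.

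For the standard error, let $\xi_i^\circ=\kappa_i^{\circ\prime}u_i$. Then
$$\hat e-\Pi_Z\hat e=\delta+(\mathrm{Id}-\Pi_Z)(\xi^\circ+\omega),\qquad\omega_i=(\hat\kappa_i-\kappa_i^\circ)'u_i-\hat\kappa_i'x_i(\tilde\beta-\beta).$$
By (B2), $\|\hat\kappa\|_+=O_P(\sigma_*)$ and $\|\kappa^\circ\|_+=O(\sigma_*)$. The same conditioning, with (B3) and (11), gives $\|\omega\|_2=o_P(\sigma_*)$. By (B1),
$$E\|\Pi_Z\xi^\circ\|_2^2\le\frac{q\|\kappa^\circ\|_+^2}{n},\qquad\operatorname{Var}(\delta'\xi^\circ)\le\frac{\sigma_\tau^2\|\kappa^\circ\|_+^2}{n},\qquad\sum_iE\xi_i^{\circ4}\le\frac{\|\kappa^\circ\|_+^4}{n}. \tag{12}$$
So the first term of $\hat\sigma^2$ is $\sigma_\circ^2+\sigma_\tau^2+o_P(\sigma_*^2+\sigma_\tau^2)$. By Lemma 9 and (11), the second is $Q^\circ-\sigma_\circ^2+o_P(\sigma_*^2)$. Together with (2), this proves the variance claim and the expansion of the Wald statistic.

Consider a subsequence along which $\sigma_\circ^2/(Q^\circ+\sigma_\tau^2)\to c^2$. By (2), $c^2\le1$. If $c>0$, then $\sigma_\circ/\sigma_*$ is bounded below, and the last bound in (12) verifies Lyapunov's condition. The statistic then converges to $\mathrm{Normal}(0,c^2)$. If $c=0$, it converges to zero by Chebyshev's inequality. Every subsequence has a further subsequence of this kind. ∎

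**Proof of Proposition 3:** A volume comparison gives $M\le(1+2\Lambda/\gamma)^d$. Hence $(1+r^2)L/n=O(\gamma\log(1/\gamma))\to0$. A maximal separated set is a net, so $\sigma_*\le(1+\gamma)\sigma_{\mathcal P}$. Now use (2).

Under (A1)–(A8), Lemma 1(i) applies. Since $\sigma_\tau^2\le\sum_i(w_i'\tau_i)^2=O(1/I)$, (A3) gives $r=O(1)$. The stated grid has $\log M=O(\log n)$. Finally, (A3)–(A5) give $\sigma_*\le(1+O(1/n))\sigma_{\mathcal P}$. ∎

**Proof of Proposition 4:** Given the split, both terms of (9) have mean zero, and the default estimator is unbiased. This proves unbiasedness.

For any $i\ne i'$, Step 4 ensures that at least one of the two entities has weights that do not use the other's fold. Suppose $\hat\kappa_{i'}$ does not use the fold of $i$. Given the split, $u_i$ is then independent of $(\hat\kappa_i,\hat\kappa_{i'},u_{i'})$. The terms $\hat\kappa_i'u_i$ are therefore uncorrelated, and their sum has conditional second moment $E[\|\hat\kappa\|^2\mid\text{split}]$.

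Given also folds 1–3, only the terms in $F_0$ are correlated with $\hat s'(\tilde\beta-\beta)$. That covariance is at most $\|\hat\kappa\|R$ in absolute value. Hence
$$\operatorname{Var}(\hat\tau_A)\le E(\|\hat\kappa\|+R)^2+(C\varepsilon)^{L/4}\bar\sigma^2. \tag{13}$$

Apply (7), by bilinearity, to $\kappa^{\theta(f)}+\kappa^\pi$ and $\kappa^{\theta(f)}-\kappa^\pi$, and sum over folds. The fold variances of $\kappa^\pi$ add up to $\|\kappa^\pi\|^2$, so
$$\|\hat\kappa\|^2\le\tfrac14\sum_f\|\kappa^{\theta(f)}\|^2+C\mathcal ESU.$$
Define
$$W_f^2=\sum_{j,k}\theta_j(f)\pi_k\|\kappa^j-\kappa^k\|^2=\|\kappa^{\theta(f)}-\kappa^\pi\|^2+V(\theta(f))+V(\pi),$$
and let $W=\max_fW_f$. Since $1-\nu\ge\nu$, Lemma 9 implies
$$\|\kappa^{\theta(f)}\|^2+\nu W_f^2\le\|\kappa^\pi\|^2+2\nu V(\pi)+C\mathcal ESU.$$
Using (10), $\|\hat\kappa\|\le2S$ and $U\le CS$, we obtain on $\{\mathcal E\le1\}$
$$(\|\hat\kappa\|+R)^2\le\|\kappa^\pi\|^2+2\nu V(\pi)+C\mathcal ESU-\nu W^2/4. \tag{14}$$

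Let $S_\pi^2=m(\pi)+\sigma_\tau^2$. By Minkowski's inequality, $m(\theta(f))^{1/2}\le m(\pi)^{1/2}+W$, so $S\le2S_\pi+W$. Under (B2′), $U\le KW$. Thus $C\mathcal ESU\le C_1\mathcal E(S_\pi+W)W$ for some $C_1\ge1$.

Put $\eta_0=\nu/(8C_1)$. On $\{\mathcal E\le\eta_0\}$, the last two terms of (14) sum to at most
$$C_1\mathcal ES_\pi W-\nu W^2/8\le2C_1^2\mathcal E^2S_\pi^2/\nu.$$
Integrating the tails in Lemma 8, with $L/4>4$, gives $E[\mathcal E^2;\mathcal E\le1]\le C\varepsilon^2$. This produces the third term of the proposition. Without (B2′), use instead $SU\le C\bar\sigma(\bar\sigma+\sigma_\tau)$ and $E[\mathcal E;\mathcal E\le1]\le C\varepsilon$.

On every event, $(\|\hat\kappa\|+R)^2\le C\bar\sigma^2(1+\mathcal E_2^2)$. By Lemma 8, the event $\{\mathcal E>\eta_0\}$ therefore contributes at most
$$C\bar\sigma^2\big\{P(\mathcal E>\eta_0)+E[\mathcal E_2^2;\mathcal E_2>1]\big\}\le(C\varepsilon/\nu)^{L/4}\bar\sigma^2.$$
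Substitution in (13) completes the proof. ∎

**Proof of Proposition 5:** Rescale so that $\|v_0\|_\Omega=1$, and put $b_j=v_0-v_j\in\mathcal C_0$.

*Step 1: a prior.* Draw $j$ uniformly from $\{1,\dots,M\}$. Give the treated entities covariance
$$\Sigma^{(j)}=\Omega+2\Omega(v_0b_j'+b_jv_0')\Omega.$$
Its eigenvalues relative to $\Omega$ are $1$ and $1\pm2\alpha$, so it is permitted. For $h\in\mathcal C_0$,
$$n\operatorname{Var}\{(v_0-h)'D\}=2(1-\alpha^2)+2\|h-b_j\|_\Omega^2.$$
Thus the smallest candidate variance is $\sigma_*^2=2(1-\alpha^2)/n$ for every $j$.

For treated entities set $\tau_{i,t}=\tau_w+\zeta_i-\bar\zeta$. Here the $\zeta_i$ are independent with density $(2/\bar r)\cos^2(\pi z/\bar r)$ on $[-\bar r/2,\bar r/2]$, and $\bar\zeta$ is their mean. This density has Fisher information $4\pi^2/\bar r^2$. If $\bar r=0$, take $\zeta_i=0$. The bound on the effects holds surely.

*Step 2: removing the location parameters.* This is the usual Hunt–Stein reduction. Write the data as $\psi+\text{noise}$, where $\psi$ ranges over the linear space $\mathcal S$ generated by $(\lambda,\beta,\tau_w)$. Let $J$ be the projection of the data on $\mathcal S^\perp$, and let $\xi=v_0'D-\tau_w$. Neither depends on $\psi$.

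Any estimator has error $\xi-g(\psi+\Pi_{\mathcal S}\,\text{noise},J)$ for some possibly randomized function $g$. Give $\psi$ an independent $\mathrm{Normal}(0,\varsigma^2\mathrm{Id})$ prior on $\mathcal S$. Given the noise, the total variation distance between $\psi+\Pi_{\mathcal S}\,\text{noise}$ and $\psi$ vanishes as $\varsigma\to\infty$. By dominated convergence, for every $c>0$ the maximal risk is at least
$$E\inf_zE[\min\{(\xi-z)^2,c\}\mid J].$$
As $c\to\infty$, the inner infimum increases to $\operatorname{Var}(\xi\mid J)$, because near-minimizers stay bounded and Fatou's lemma applies. The maximal risk is therefore at least $E\operatorname{Var}(\xi\mid J)$.

*Step 3: reduction to estimating $b_j$.* Apply $\Omega$-orthonormal bases of $\mathcal C_0$ and $\mathcal C_1$ to $u_i$, obtaining vectors $X_i$ and $\tilde X_i$. Identify $b_j$ with its coordinate vector. For every $j$, the vectors $X_i$ and $\tilde X_i$ are independent standard normal, and
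$$v_0'u_i=\begin{cases}2b_j'X_i+e_i,\quad e_i\sim\mathrm{Normal}(0,1-4\alpha^2),&i\text{ treated},\\ e_i,\quad e_i\sim\mathrm{Normal}(0,1),&i\text{ never treated},\end{cases}$$
with $e_i$ independent of both. Put $Y_i=v_0'u_i+\zeta_i$, with $\zeta_i=0$ for never-treated entities.

Bars with subscripts 1 and 0 denote treated and never-treated means. The statistic $J$ is equivalent to the within-cohort deviations of $(X_i,\tilde X_i,Y_i)$, together with the differences of the cohort means of $X_i$ and $\tilde X_i$. Now
$$\xi=b_j'(\bar X_1-\bar X_0)+\{b_j'(\bar X_1+\bar X_0)+\bar e_1-\bar e_0\}.$$
The term in braces is $\mathrm{Normal}(0,\sigma_*^2)$ and independent of $(j,J)$. The vector $\bar X_1-\bar X_0$ has covariance $(2/n)\mathrm{Id}$ and is independent of $j$ and the rest of $J$. Hence
$$E\operatorname{Var}(\xi\mid J)=\sigma_*^2+\frac2nE\|b_j-E[b_j\mid J]\|_2^2. \tag{15}$$
The only part of $J$ that is informative about $j$ is a function of $O=(X_i,Y_i)_{i\text{ treated}}$.

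*Step 4: information.* Write $\mathsf I$ for mutual information, $\mathsf h$ for differential entropy and $\mathcal I$ for Fisher information. We use two standard facts (Cover and Thomas, 2006, Section 17.7). Adding an independent variable cannot increase $\mathcal I$. For an independent standard normal $N$, de Bruijn's identity states that
$$\frac{d}{dt}\mathsf h(G+\sqrt tN)=\tfrac12\mathcal I(G+\sqrt tN).$$

For a treated entity, $2b_j'X_i$ is $\mathrm{Normal}(0,4\alpha^2)$ and independent of $e_i+\zeta_i$. The pairs in $O$ are independent given $j$, and $X_i$ is independent of $j$. Thus
$$\mathsf I(j;O)\le n\{\mathsf h(Y_i)-\mathsf h(e_i+\zeta_i)\}\le2n\alpha^2\min\Big\{\frac43,\frac{4\pi^2}{\bar r^2}\Big\}\le\frac{82n\alpha^2}{1+\bar r^2}\le\frac{\log M}4.$$
So the conditional entropy of $j$ given $O$ is at least $.75\log M$.

If some rule recovered $j$ with error probability at most $1/8$, Fano's inequality would bound this entropy by $.38+\frac18\log M$. That is less than $.75\log M$ for $M\ge2$. Every rule therefore errs with probability above $1/8$.

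The rule that picks the $b_k$ nearest to $E[b_j\mid J]$ errs only if $\|b_j-E[b_j\mid J]\|_2\ge\alpha/2$. The last expectation in (15) is thus at least $\alpha^2/32$. Since $\sigma_*^2\le2/n$, the result follows. ∎

**Proof of Proposition 6:** Use ATGLS with $\nu=1/2$ and the smallest permitted $L$.

(i) Let $v_0$ be the centroid of the given vectors. By affine independence, there is an inner product on $\mathcal C_0$ under which the $v_0-v_j$ form a regular simplex of radius $\alpha$. Its edges are longer than $\alpha$. Extend it to $\mathbb R^T$ so that $v_0$, $\mathcal C_0$, $\mathcal C_1$ and $1_T$ are orthogonal and $v_0$ has norm one. This defines $\Omega$, and Proposition 5 gives the lower bound.

All the $v_j$ have the same $\Omega$-norm, so (5) gives $\bar\sigma^2/\sigma_*^2\le5/3$. When $(1+\bar r^2)\log M/n$ is below a small constant, Proposition 4 gives the upper bound. Otherwise the estimator $v_1'D$ does.

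(ii) We first compute the GLS estimators. Let the untreated working blocks be AR(1) correlation matrices with parameter $\rho_0$, and write $\bar\Sigma_k$ for the one of order $k$. The linear model has $\rho_0=0$.

Let $\hat u^1,\hat u^0\in\mathbb R^T$ be the cohort means of $\hat u_i$. Then $\hat u^1-\hat u^0=D-c1_T$ for a scalar $c$. The normal equations give
$$\bar\Sigma_T^{-1}\hat u^0+\begin{pmatrix}\bar\Sigma_{T_0}^{-1}\hat u^1_{\rm pre}\\0\end{pmatrix}=0,\qquad1'\bar\Sigma_{T_0}^{-1}\hat u^1_{\rm pre}=0.$$
It follows that
$$\hat u^1_{\rm pre}=-\hat u^0_{\rm pre}=\tfrac12(D_{\rm pre}-c1),\qquad\hat u^0_{T_0+h}=-\rho_0^h\hat u^1_{T_0}. \tag{16}$$
Here $c$ is the mean of $D_{\rm pre}$ with weights proportional to $(1,1-\rho_0,\dots,1-\rho_0,1)$.

For the linear model, (16) gives $v(\rho)=v_0-\|v_0\|_2A\rho$, with $A\rho$ padded by zeros. By (5), we may take $\Lambda=2$, and $\bar\sigma^2/\sigma_*^2\le10/3$. Proposition 4, on the grid of Proposition 3, proves sufficiency.

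For necessity, take a maximal set of sign vectors in $\{-1,1\}^d$ with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, a Hamming ball of that radius contains at most a fraction $e^{-d/8}$ of the cube. The set therefore has $M\ge\max\{2,e^{d/8}\}$ members. Multiplying them by $\alpha/\sqrt d$ gives values of $\rho$ to which Proposition 5 applies.

By (5), the best member of the whole affine space $\{v(\rho):\rho\in\mathbb R^d\}$ has $\|\rho\|_2^2\le2/3$, so it belongs to the linear model. For $d=T_0-1$, this space contains every admissible vector, including that of the best linear unbiased estimator.

(iii) Here $\|v_0\|_2^2=4/T$, so $\bar r^2=T/4$. This gives the first claim.

For the AR(1) model, let $g(z)=T_1^{-1}\sum_{h=1}^{T_1}z^h$, and let $\bar D_{\rm post}$ be the mean of the last $T_1$ entries of $D$. By (16), the GLS estimator is
$$\bar D_{\rm post}-c-\tfrac12\{g(\rho_0)+g(\rho_1)\}(D_{T_0}-c).$$
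Thus $v(\rho)-v_0$ lies in $\mathcal C_0$ and is constant over periods $2,\dots,T_0-1$. Such vectors form a space of dimension two. By the last paragraph of (ii), the linear model on this space has an oracle variance no larger than the AR(1) oracle variance. This proves sufficiency.

At $\rho_0=0$ we have $v(\rho)=v_0-\frac12g(\rho_1)h$, where $h'D$ is $D_{T_0}$ minus the pre-period mean of $D$. Here $\|h\|_2^2\ge2/3\ge\|v_0\|_2^2$. For odd $T_1\ge3$, $g(-2)\le-2$, while $g(1)=1$. By continuity, the model contains both vectors $v_0\pm\alpha\|v_0\|_2h/\|h\|_2$. Proposition 5 with $M=2$ proves necessity. ∎

**Proof of Proposition 7:** Fix arrays $h,g$ and a set $B$ containing $n_B\ge1$ fully observed never-treated entities. Index these by $c$, and let $\bar u$ be their mean error. Entity and time effects cancel, so
$$\sum_ih_i'\hat\Sigma_Bg_i=\frac1{n_B}\sum_c\sum_i(h_i'u_c)(g_i'u_c)-\sum_i(h_i'\bar u)(g_i'\bar u).$$
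The inner sums are independent across $c$ and have mean $\langle h,g\rangle$. By Minkowski's inequality and Cauchy–Schwarz, their $L^2$ norms are at most $\|h\|_+\|g\|_+$. The last sum has $L^1$ norm at most $\|h\|_+\|g\|_+/n_B$. Hence
$$E\Big|\sum_ih_i'\hat\Sigma_Bg_i-\langle h,g\rangle\Big|\le2n_B^{-1/2}\|h\|_+\|g\|_+. \tag{17}$$

A usable block has $n_B\ge pn/2$, so (17) gives (8) with $s_j=\|\kappa^j\|_+$. The rest of Lemma 8, Lemma 9 and the arguments for $\hat\tau_A$ involve the effects only through $s_j$. They therefore hold with $\sigma_\tau$ replaced by zero.

Outside the default event, $F_0$ contains at least $n/16$ fully observed never-treated entities. Given the split, $\hat\Sigma_{F_0}$ is independent of $\hat\kappa$. Apply (17) conditionally with $h=g=\hat\kappa$, and use (11) and $\|\hat\kappa\|_+=O_P(\sigma_*)$. This gives
$$\tilde\sigma^2=\|\hat\kappa\|^2+o_P(\sigma_*^2)=\sigma_\circ^2+o_P(\sigma_*^2).$$
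The claims about inference now follow as in the proof of Proposition 2. ∎
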